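\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\en}{\mathcal H}
\newcommand{\ec}{\mathcal E}
\newcommand{\lc}{\mathcal L}
\newcommand{\rc}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Segregation in time-dependent Multi-Population Mean Field Games: optimal regularity and the free boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimizers of a variational MFG with quadratic Hamiltonian and $N$ populations in $\R^d$, when the repulsion between populations becomes infinitely strong and its range tends to zero. The initial distributions have disjoint compact supports and satisfy a mild thickness condition. We prove that, up to subsequences, the populations split into disjoint moving territories. At interior times the limit densities are Lipschitz in time and $C^{1,1}$, but not $C^2$, in space. An open and dense part of the lateral boundary of the territories is a $C^\infty$ hypersurface, on which two forward and two backward heat equations are coupled by a balance of pressures. We do not estimate the measure of the remaining part. The proof combines an exchange inequality on path space with two monotonicity formulas, one for each direction of time.
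\end{abstract}

\section{Introduction}

This paper describes a quadratic second-order Mean Field Game with $N\ge2$ populations in the limit of infinitely strong repulsion. In $D=(0,T)\times\R^d$, $d\ge1$, and for $i=1,\dots,N$, the game is the system
\begin{equation}\label{mfg}
\boxed{\left\{\begin{array}{l}
-\partial_tu^i-\frac12\Delta u^i+\frac12|\nabla u^i|^2=\sum_{j\ne i}V_n^{i,j}*\rho^j,\\[2pt]
\partial_t\rho^i-\frac12\Delta\rho^i-\Div(\rho^i\nabla u^i)=0,\\[2pt]
\rho^i(0,\cdot)=\rho^i_0,\quad u^i(T,\cdot)=g^i,
\end{array}\right.}
\end{equation}
where $V_n^{j,i}(x)=V_n^{i,j}(-x)$ and the repulsion grows with $n$. De Pascale and Nenna \cite{DN}, building on \cite{BCDN}, construct solutions of such systems by minimizing an entropy. Let $R^i$ be the law on $C([0,T];\R^d)$ of Brownian motion with initial law $\rho_0^i$. We call $Q=(Q^1,\dots,Q^N)$ \emph{admissible} if each $Q^i\ll R^i$ is a probability with initial law $\rho^i_0$, and we write $\rho^i(t,\cdot)$ for the density of its marginal at time $t>0$. With $\en$ the relative entropy, their functional is $J_n$, where
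\begin{align*}
J(Q)&=\sum_i\Big(\en(Q^i|R^i)+\int g^i(\omega_T)\dd Q^i\Big),\\
J_n(Q)&=J(Q)+\sum_{i<j}\int_D\rho^i\,(V_n^{i,j}*\rho^j)\dd x\dd t.
\end{align*}
In the simulations of \cite{DN}, strongly repelling populations travel around one another without mixing. We want to know what separates them, and which law moves the separating surface. We will show that the limit problem is
\begin{equation}\label{seg}
\boxed{\min\big\{J(Q)\ :\ Q\text{ admissible},\ \rho^i\rho^j=0\text{ a.e. in }D\text{ for }i\ne j\big\}.}
\end{equation}
Its minimizers factor as $\rho^i=\phi_i\psi_i$, with $\phi_i=e^{-u^i}$. In terms of the \emph{territories} $\Omega_i=\{\rho^i>0\}$, they solve the forward-backward free boundary problem
\begin{equation}\label{fbp}
\boxed{\left\{\begin{array}{ll}
\partial_t\psi_i=\frac12\Delta\psi_i,\quad-\partial_t\phi_i=\frac12\Delta\phi_i&\text{in }\Omega_i,\\[2pt]
\phi_i=\psi_i=0,\quad|\nabla\phi_i||\nabla\psi_i|=|\nabla\phi_j||\nabla\psi_j|&\text{on the regular part of }\partial\Omega_i\cap\partial\Omega_j.
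\end{array}\right.}
\end{equation}

The following assumptions hold throughout.
\begin{enumerate}
\item[(A1)] The probabilities $\rho_0^i$ have pairwise disjoint compact supports $K_i$, and there are $c,\kappa>0$ such that $\rho_0^i(B_r(x))\ge cr^\kappa$ for $x\in K_i$ and $r\le1$.
\item[(A2)] The costs $g^i$ are continuous and bounded below. Adding constants, we take $g^i\ge0$.
\item[(A3)] The kernels $V_n^{i,j}\in L^1(\R^d)$ are nonnegative and vanish outside $B_{\ell_n}$. Moreover $\ell_n\to0$ and $\int V_n^{i,j}\to\infty$.
\end{enumerate}

\begin{rmk}
Assumption (A1) allows Dirac masses, uniform laws on Lipschitz domains, and bumps proportional to $(1-|x|^2)_+^k$. Assumption (A3) allows the step kernels $\beta_n\mathbf 1_{B_{\ell_n}}$, which is the shape used in \cite{DN}, whenever $\ell_n\to0$ and $\beta_n\ell_n^d\to\infty$.
\end{rmk}

Under (A1)--(A3), for all $d$, $N$ and $T$, we prove three results.
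\begin{enumerate}
\item[(i)] For every minimizer of \eqref{seg} the territories are open, and $\partial_t\rho^i$ and $\nabla^2\rho^i$ are bounded away from the times $0$ and $T$ (Theorem \ref{thm:reg}).
\item[(ii)] The total density $\bar\rho=\sum_i\rho^i$ is $C^1$ in time and $C^2$ in space. Near every point where $\bar\rho=0$ and $\Delta\bar\rho>0$, exactly two territories meet along a $C^\infty$ hypersurface, and \eqref{fbp} holds classically. These points form an open and dense part of the lateral boundary of the territories (Theorem \ref{thm:fb}). The Hessian of a single density jumps there, so the spatial regularity in (i) is optimal.
\item[(iii)] Minimizers of $J_n$ converge, up to subsequences, to minimizers of \eqref{seg} (Theorem \ref{thm:conv}).
\end{enumerate}
We do not bound the measure or the dimension of the set $\{\bar\rho=\Delta\bar\rho=0\}$. Non-minimizing equilibria and interactions of fixed range are not treated.

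Segregation in time-dependent MFG was modelled and simulated in \cite{LW,ABC,DN}. For the stationary game with two populations it was proved by Cirant and Verzini \cite{CV}. In that case $\phi_i$ is proportional to $\psi_i$, and the elliptic theory of strong competition applies \cite{CL,NTTV}; see \cite{STTZ} for elliptic problems with a fixed range. Parabolic segregation problems in which all the equations run forward are studied in \cite{CKL} and, recently, in \cite{CMST}. Free boundaries of first-order MFG with one population are studied in \cite{CMP}. To our knowledge, no regularity result was available for \eqref{seg}.

Compared with the elliptic and forward problems, the difficulty is that each territory carries two functions which evolve in opposite directions of time, and only their product is balanced across the interface. We know of no frequency formula for this system. We apply instead Caffarelli's monotonicity formula \cite{C,CK} twice, to $(\psi_i,\psi_j)$ in the past and to $(\phi_i,\phi_j)$ in the future. The two are linked by comparing the mass of the paths gained and lost when a small set changes owner.

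For the interface we follow De Silva's improvement of flatness \cite{DS}. A monotonicity formula followed by this method is also the scheme of \cite{CMST}. The closest boundary condition that we know is $\partial_\nu u\,\partial_\nu v=1$, studied for an elliptic one-phase system by Maiale, Tortone and Velichkov \cite{MTV}. They reduce it to scalar inequalities for $\sqrt{uv}$ and $(u+v)/2$. This is not available here, because $\phi_i$ and $\psi_i$ solve different equations. We compare all four functions at once with the solution of a linear problem in a thin slab.

Section \ref{sec:ent} rewrites \eqref{seg} as an optimal partition of space-time. Section \ref{sec:reg} treats the densities and Section \ref{sec:fb} the free boundary. Section \ref{sec:conv} uses this regularity to pass to the limit in $J_n$. Two auxiliary estimates are in the appendix.

\section{The segregated entropic problem}\label{sec:ent}

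We start with compactness.

\begin{lem}\label{lem:comp}
Let $Q_n$ be probabilities with $\en(Q_n|R^i)\le C$. Along a subsequence, $\mathrm dQ_n/\mathrm dR^i$ converges weakly in $L^1(R^i)$ to some $\mathrm dQ/\mathrm dR^i$, and the marginal densities $\rho_n$ converge to $\rho$ strongly in $L^1(D)$.
\end{lem}

\begin{proof}
The functions $\mathrm dQ_n/\mathrm dR^i$ are uniformly integrable, which gives the weak convergence. Up to a subsequence, $f_n=\operatorname{sign}(\rho_n-\rho)$ converges weakly-$*$ to some $f$ in $L^\infty(D)$. Put $I_n(\omega)=\int_0^T(f_n-f)(t,\omega_t)\dd t$. Then $\int I_n^2\dd R^i$ is the integral of $(f_n-f)\otimes(f_n-f)$ against the two-time density of $R^i$. This density is in $L^1(D\times D)$, so the integral tends to zero. The $I_n$ are uniformly bounded, and uniform integrability gives
\[
\|\rho_n-\rho\|_{L^1(D)}=\int I_n\dd(Q_n-Q)+\int_Df(\rho_n-\rho)\longrightarrow0.\qedhere
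\]
\end{proof}

Let $p_t$ and $P_t$ be the kernel and the semigroup of $\frac12\Delta$. A path \emph{stays in} a Borel set $A\subset D$ during a time interval if $(t,\omega_t)\in A$ for almost every $t$ in that interval. Let $p^A(s,x;t,y)$ be $p_{t-s}(y-x)$ times the probability that the Brownian bridge from $(s,x)$ to $(t,y)$ stays in $A$. This kernel satisfies the Chapman--Kolmogorov identity and is unchanged if $A$ is modified on a null set. Set
\[
\phi_i^A(t,x)=\int p^A(t,x;T,y)e^{-g^i(y)}\dd y\in[0,1],\qquad\ec_i(A)=-\int\log\phi_i^A(0,x)\dd\rho_0^i(x).
\]
If $Q$ is admissible and $\rho^i=0$ a.e.\ outside $A$, then $Q^i$-a.e.\ path stays in $A$, and
\begin{equation}\label{gibbs}
\en(Q^i|R^i)+\int g^i(\omega_T)\dd Q^i=\en(Q^i|Q^{i,A})+\ec_i(A),\qquad
Q^{i,A}:=\frac{e^{-g^i(\omega_T)}\mathbf 1_{\{\omega\text{ stays in }A\}}}{\phi_i^A(0,\omega_0)}R^i.
\end{equation}
Thus \eqref{seg} amounts to minimizing $\sum_i\ec_i(A_i)$ over disjoint Borel sets. We fix bounded open neighbourhoods $O_i$ of the $K_i$ with disjoint closures.

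\begin{prop}
Problem \eqref{seg} and each $J_n$ have minimizers, with finite values.
\end{prop}

\begin{proof}
The choice $A_i=(0,T)\times O_i$ has finite cost in \eqref{seg}. It also has finite cost for $J_n$: for any $\tau>0$ the densities are bounded on $\{t\ge\tau\}$, and the interaction vanishes once $\ell_n$ is smaller than the distances between the $O_i$. We discard once and for all the finitely many $n$ for which $\ell_n$ is not that small. Along the convergence of Lemma \ref{lem:comp} the constraints are preserved and $J$ is lower semicontinuous. So is the interaction, by Fatou's lemma.
\end{proof}

From now on $Q$ is any minimizer of \eqref{seg}, and $A_i$ are disjoint Borel versions of $\{\rho^i>0\}$. By \eqref{gibbs}, the family $(A_i)$ minimizes $\sum_i\ec_i$ and $Q^i=Q^{i,A_i}$. Hence we may take $\rho^i=\phi_i\psi_i$ at every point of $D$, where
\[
\phi_i=\phi_i^{A_i},\qquad\psi_i(t,y)=\int\frac{p^{A_i}(0,x;t,y)}{\phi_i(0,x)}\dd\rho_0^i(x).
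\]
To bound $\psi_i$ we need the next lemma. It is the only place where the lower bound in (A1) is used.

\begin{lem}\label{lem:init}
We have $\inf_{K_i}\phi_i(0,\cdot)>0$. Moreover, for small $\tau$ the disjoint sets $A_i^\tau=((0,\tau]\times O_i)\cup(A_i\cap\{t>\tau\})$ satisfy
\begin{equation}\label{clean0}
\phi_i^{A_i^\tau}(0,\cdot)\ge(1-e^{-c/\tau})\,\phi_i(0,\cdot)\quad\text{on }K_i.
\end{equation}
\end{lem}

\begin{proof}
Let $f_\tau=P_\tau\phi_i(\tau,\cdot)$. This is the value obtained by imposing the constraint only after time $\tau$. So $u_\tau=-\log f_\tau$ increases to $u_0=-\log\phi_i(0,\cdot)$ as $\tau\downarrow0$.

Since $0\le\phi_i\le1$, Hamilton's estimate \cite{H} holds in the form $\tau|\nabla u_\tau|^2\le2u_\tau$. (To check it, apply $|\int y\dd\nu|^2\le2\en(\nu|\gamma)$, with $\gamma$ the standard Gaussian measure, to the probability $\nu$ proportional to $\phi_i(\tau,x+\sqrt\tau y)\gamma(\mathrm dy)$.) The functions $\sqrt{\tau u_\tau}$ are therefore equi-Lipschitz. They tend to zero wherever $u_0<\infty$, which is a dense subset of $K_i$. Hence $\tau u_\tau\to0$ uniformly on $K_i$, and $u_\tau$ is $C/\tau$-Lipschitz on $K_i$.

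Brownian motion started in $K_i$ leaves $O_i$ before time $\tau$ with probability at most $Ce^{-2c/\tau}$. So, for small $\tau$,
\[
\phi_i^{A_i^\tau}(0,\cdot)\ge f_\tau-Ce^{-2c/\tau}\ge(1-e^{-c/\tau})f_\tau\quad\text{on }K_i.
\]
This proves \eqref{clean0}. It holds for all $i$, so minimality gives $\int(u_0-u_\tau)\dd\rho_0^i\le Ce^{-c/\tau}$.

The function $u_{\tau/2}-u_\tau$ lies between $0$ and $u_0-u_\tau$ and is $C/\tau$-Lipschitz on $K_i$. Averaging it with respect to $\rho^i_0$ over balls of radius $\tau^2$, we get
\[
u_{\tau/2}-u_\tau\le C\tau+C\tau^{-2\kappa}e^{-c/\tau}\le C\tau\quad\text{on }K_i.
\]
Summing over dyadic times gives $u_0\le u_\tau+C\tau$ on $K_i$.
\end{proof}

Let $\Omega_i\subset D$ be the largest open set in which $A_i$ has full measure, and let $\Gamma=D\setminus\bigcup_i\Omega_i$. We do not yet know that $\Omega_i$ is nonempty. For $z=(t,x)$ we use the two-sided cylinders $Z_r(z)=(t-r^2,t+r^2)\times B_r(x)$. The following properties are stated for $\psi_i$. They also hold for $\phi_i$, with time reversed.

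\begin{enumerate}
\item[(P1)] By Lemma \ref{lem:init}, $\psi_i\le Ct^{-d/2}$. Run a Brownian motion backward in time from $z$, and stop it at a stopping time while $t$ is still bounded away from $0$. By the strong Markov property, $\psi_i(z)$ is the expectation of $\psi_i$ at the stopping point, on the event that the path has stayed in $A_i$. In particular $\psi_i(t)\le P_{t-s}\psi_i(s)$ and $\psi_i$ is subcaloric. It obeys the comparison principle with smooth supersolutions, and the mean value inequality
\begin{equation}\label{mv}
\sup_{Z_r}\psi_i\le Cr^{-d-2}\int_{Z_{2r}}\psi_i.
\end{equation}
\item[(P2)] We have $\psi_i=0$ a.e.\ outside $A_i$. Indeed, the probability of staying in $A_i$ for a time $h$ is at most $h^{-1}\int_0^hP_s\mathbf 1_{A_i}(t-s,\cdot)(x)\dd s$, which tends to $\mathbf 1_{A_i}$ in $L^1_{\mathrm{loc}}$. Also, $\psi_i$ vanishes at every point from which the Brownian motion enters some $\Omega_j$, $j\ne i$, immediately.
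\item[(P3)] In $\Omega_i$ the function $\psi_i$ is smooth and caloric, by (P1). It is positive there, because it is positive a.e.\ and the strong maximum principle applies.
\end{enumerate}

\section{Regularity of the minimizers}\label{sec:reg}

In this section and the next, all cylinders have small radius and lie in a fixed strip $[\tau,T-\tau]\times\R^d$. Constants may depend on $\tau$ and on the minimizer. The quantity to estimate is
\[
M_i(z,r)=\Phi_i(z,r)\Psi_i(z,r),\qquad\Phi_i(z,r)=\sup_{Z_r(z)}\phi_i,\quad\Psi_i(z,r)=\sup_{Z_r(z)}\psi_i.
\]
We omit the centre when it is clear.

Suppose that a Borel set $S\subset Z_r(z_0)$, lying between the times $s$ and $t$, is handed to population $i$. The gain of $i$ and the loss of $j\ne i$ are
\begin{align*}
G&=\iint\psi_i(s,x)\,(p^{A_i\cup S}-p^{A_i})(s,x;t,y)\,\phi_i(t,y)\dd x\dd y,\\
L_j&=\iint\psi_j(s,x)\,(p^{A_j}-p^{A_j\setminus S})(s,x;t,y)\,\phi_j(t,y)\dd x\dd y.
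\end{align*}

\begin{lem}\label{lem:exch}
We have $G\le(1+Cr^d)\sum_{j\ne i}L_j$, and
\begin{equation}\label{hit}
L_j\le Q^j\big(\text{the path meets }\overline{Z_r(z_0)}\big)\le Cr^dM_j(z_0,2r).
\end{equation}
\end{lem}

\begin{proof}
The loss $L_j$ is the $Q^j$-probability of spending a positive time in $S$, which gives the first inequality in \eqref{hit}. Let $\zeta\in C_c^\infty(Z_{2r})$ be nonnegative and equal to $1$ on $Z_r$, with $|\partial_t\zeta+\frac12\Delta\zeta|\le Cr^{-2}$. Let $\sigma$ be the hitting time of $\overline{Z_r}$, let $\sigma'\le T$ be the time up to which the path stays in $A_j$, and let $\mu=R^j/\phi_j(0,\omega_0)$. The strong Markov property and Dynkin's formula at time $\sigma\wedge\sigma'$ give
\[
Q^j(\sigma<T)\le\Phi_j(2r)\,\mu(\sigma\le\sigma')\le\Phi_j(2r)\int_D|\partial_t\zeta+\tfrac12\Delta\zeta|\,\psi_j\le Cr^dM_j(2r).
\]
In the same way, a free Brownian motion started at time $0$ meets $\overline{Z_r}$ with probability at most $Cr^d$.

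Let $1+\delta_k(x)$ be the ratio between the new and the old value of $\phi_k(0,x)$. By the last bound and Lemma \ref{lem:init}, $|\delta_k|\le Cr^d$ on $K_k$. Moreover $\delta_i\ge0\ge\delta_j$, $\int\delta_i\dd\rho^i_0=G$ and $\int\delta_j\dd\rho_0^j=-L_j$. Minimality and the inequality $\log(1+\delta)\ge\delta-\delta^2$, valid for $|\delta|\le\frac12$, give $(1-Cr^d)G\le(1+Cr^d)\sum_jL_j$.
\end{proof}

The next lemma says that a population which dominates the others at one scale, and does not decay too fast, owns a neighbourhood of the point. It plays the role of the clean-up lemma of \cite{CKL}.

\begin{lem}\label{lem:clean}
There are $\theta\in(0,\frac1{32})$ and $C$ such that, if $z_0\notin\Omega_i$,
\begin{equation}\label{dich}
M_i(z_0,\theta r)\le\max\Big\{\theta^3M_i(z_0,r),\ C\max_{j\ne i}M_j(z_0,r)\Big\}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: an iteration.} Let $K\ge1$. In this step constants may depend on $K$. For $z=(t,x)$ and $s>0$ put
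\[
a=s^{-d}\!\int_{B_{Ks}(x)}\!\psi_i(t-s^2,\cdot),\quad b=s^{-d}\!\int_{B_{Ks}(x)}\!\phi_i(t+s^2,\cdot),\quad\eta(z,s)=\frac1{ab}\sum_{j\ne i}M_j(z,4Ks).
\]
We claim that, if $ab>0$ and $\eta=\eta(z,s)$ is small enough, then
\begin{equation}\label{iter}
|Z_{s/2}(z)\setminus A_i|\le C\eta s^{d+2},\qquad\eta\big(z,\tfrac s{16K}\big)\le C\eta^3.
\end{equation}
Rescale to $z=0$, $s=1$, and hand $S=(-1,1)\times B_{2K}$ to population $i$. Let $\tilde\psi$ and $\hat\psi$ be the forward evolutions of $\psi_i(-1,\cdot)$ under $p^S$ and $p^{S\cap A_i}$. Let $\tilde\phi$ and $\hat\phi$ be the corresponding backward evolutions of $\phi_i(1,\cdot)$. Then $\hat\psi\le\min(\tilde\psi,\psi_i)$ and $\hat\phi\le\tilde\phi$. Since $p^S$ is the Dirichlet heat kernel of a ball, $\tilde\psi\ge ca$ and $\tilde\phi\ge cb$ in $Z_{1/2}$. We also have $p^{A_i\cup S}-p^{A_i}\ge p^S-p^{S\cap A_i}$. So, for every $|t|<\frac14$,
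\[
G\ge\int(\tilde\psi\tilde\phi-\hat\psi\hat\phi)(t,\cdot)\ge\int\big((\tilde\psi-\hat\psi)\tilde\phi\big)(t,\cdot)\ge cb\int_{B_{1/2}}\big(ca-\psi_i(t,\cdot)\big)_+.
\]
By Lemma \ref{lem:exch}, $G\le C\eta ab$. Therefore
\[
\int_{B_{1/2}}\Big(1-\frac{\psi_i(t,\cdot)}{ca}\Big)_+\le C\eta\qquad\text{for every }|t|<\tfrac14,
\]
and symmetrically for $\phi_i$ and $b$. With (P2) this gives the first inequality in \eqref{iter}. For small $\eta$ it also shows that $a$ and $b$ lose at most a fixed factor at the scale $1/(16K)$. For $j\ne i$, the functions $\psi_j$ and $\phi_j$ vanish a.e.\ in $A_i$, so \eqref{mv} gives $M_j(\frac14)\le C\eta^2M_j(4K)$. This proves \eqref{iter}.

Iterating, we find $\eta_0(K)>0$ such that $\eta(z,s)\le\eta_0$ implies $\liminf_{r\to0}r^{-d-2}|Z_r(z)\setminus A_i|=0$.

\emph{Step 2: starting the iteration.} Rescale to $z_0=0$, $r=1$, and assume $M_i(\theta)>\theta^3M_i(1)$. Then $\Psi_i(\theta)\ge\theta^3\Psi_i(1)$ and $\Phi_i(\theta)\ge\theta^3\Phi_i(1)$. Take $z=(t,x)\in Z_\theta$, $s=2\theta$ and $K=1/(16\theta)$. Apply (P1) from an arbitrary point of $Z_\theta$, stopping at time $t-s^2$ or on leaving $B_{1/8}(x)$. With dimensional constants, this gives
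\[
\Psi_i(\theta)\le Ca+Ce^{-c/\theta^2}\Psi_i(1).
\]
Fix $\theta$ so that $Ce^{-c/\theta^2}\le\theta^3/2$. Then $a\ge c\Psi_i(\theta)$, and likewise $b\ge c\Phi_i(\theta)$. Hence $\eta(z,s)\le C\max_{j\ne i}M_j(1)/M_i(\theta)$ for all $z\in Z_\theta$. If the right-hand side were at most $\eta_0$, Step 1 and the Lebesgue density theorem would give $|Z_\theta\setminus A_i|=0$, that is, $z_0\in\Omega_i$.
\end{proof}

We now use Caffarelli's monotonicity formula in both directions of time. Our functions are not known to be continuous, so we give the proof of the version we need. For $z=(t,x)$ put
\[
h_i^-(z,s)=P_s[\psi_i(t-s,\cdot)^2](x),\qquad h_i^+(z,s)=P_s[\phi_i(t+s,\cdot)^2](x).
\]

\begin{lem}\label{lem:acf}
For $i\ne j$, the functions $s^{-2}h_i^-h_j^-$ and $s^{-2}h_i^+h_j^+$ are nondecreasing in $s$. Moreover $\Psi_i(r)^2\le Ch_i^-(4r^2)$ and $\Phi_i(r)^2\le Ch_i^+(4r^2)$. In particular,
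\begin{equation}\label{acf}
\Psi_i(r)\Psi_j(r)\le Cr^2,\qquad\Phi_i(r)\Phi_j(r)\le Cr^2.
\end{equation}
\end{lem}

\begin{proof}
By (P1) and Jensen's inequality, $h_i^-$ is nondecreasing. A smooth nonnegative subcaloric function satisfies $(\frac12\Delta-\partial_t)\psi^2\ge|\nabla\psi|^2$. Mollifying $\psi_i$ and passing to the limit, we find that $f_{i,s}=\psi_i(t-s,x+\sqrt s\,\cdot)$ belongs to $H^1(\gamma)$ for a.e.\ $s$, and that
\begin{equation}\label{ode}
(h_i^-)'\ge\frac1s\int|\nabla f_{i,s}|^2\dd\gamma=\frac{\lambda(f_{i,s})}s\,h_i^-
\end{equation}
in the sense of measures where $h^-_i>0$. Here $\lambda$ is the Rayleigh quotient of Lemma \ref{lem:gauss}. By (P2) and that lemma, $\lambda(f_{i,s})+\lambda(f_{j,s})\ge2$ for a.e.\ $s$ with $h_i^-h_j^->0$. This gives the monotonicity.

For $(\bar t,\bar x)\in Z_r(z)$ we have $\psi_i(\bar t,\bar x)\le P_\sigma\psi_i(t-4r^2,\cdot)(\bar x)$ with $\sigma\in(3r^2,5r^2)$. Since $\int p_\sigma(\bar x-y)^2/p_{4r^2}(x-y)\dd y\le C$, the Cauchy--Schwarz inequality gives the bound on $\Psi_i$. The proof for $\phi$ is the same.
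\end{proof}

\begin{thm}\label{thm:reg}
Assume (A1) and (A2), and let $Q$ minimize \eqref{seg}. Then $\{\rho^i>0\}=\Omega_i$, so the territories are open and pairwise disjoint. In $\Omega_i$, the functions $\rho^i$ and $u^i=-\log\phi_i$ are smooth and solve the two equations in \eqref{mfg} with zero right-hand side. For every $\tau>0$,
\[
\partial_t\rho^i,\ \nabla^2\rho^i\in L^\infty\big((\tau,T-\tau)\times\R^d\big).
\]
\end{thm}

\begin{proof}
Let $\Theta(z,s)=\max_{k\ne l}s^{-4}h_k^-h_l^-h_k^+h_l^+$. It is nondecreasing in $s$, hence bounded, and $M_iM_j(z,r)\le Cr^4\Theta(z,4r^2)^{1/2}$ for $j\ne i$. If $M_i(\theta r)\le CM_j(r)$, then $M_i(\theta r)^2\le CM_i(r)M_j(r)$. So \eqref{dich} gives
\begin{equation}\label{rec}
M_i(z,\theta r)\le\max\big\{\theta^3M_i(z,r),\ Cr^2\Theta(z,4r^2)^{1/4}\big\}\qquad\text{for }z\notin\Omega_i.
\end{equation}
By iteration,
\begin{equation}\label{growth}
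M_i(z,r)\le Cr^2\qquad\text{for }z\notin\Omega_i.
\end{equation}
In particular $\rho^i=0$ outside $\Omega_i$. The statements inside $\Omega_i$ follow from (P3).

For $z\in\Omega_i$, let $r$ be the largest radius, up to a small fixed $r_0$, with $Z_r(z)\subset\Omega_i$. Then $M_i(z,r)\le Cr^2$. This follows from \eqref{growth} at a point of $\partial Z_r(z)\setminus\Omega_i$ if $r<r_0$, and from boundedness otherwise. Interior estimates for $\phi_i$ and $\psi_i$ give, at $z$,
\begin{equation}\label{inter}
r^{-2}\rho^i+r^{-1}|\nabla\rho^i|+|\nabla^2\rho^i|+|\partial_t\rho^i|\le Cr^{-2}M_i(z,r)\le C.
\end{equation}
Thus $\rho^i$ and $\nabla\rho^i$ vanish continuously on $\partial\Omega_i$, and the bounds extend to the whole strip.
\end{proof}

\section{The free boundary}\label{sec:fb}

For $z\in\Gamma$ we define the \emph{pressures} and the \emph{regular set} by
\[
\pi_i(z)=\limsup_{r\to0}r^{-2}M_i(z,r)<\infty,\qquad\rc=\{z\in\Gamma:\max_i\pi_i(z)>0\}.
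\]
We write $z=(z',x_d)$ with $z'=(t,x_1,\dots,x_{d-1})$, and denote by $Z_r'$ the cylinders in the variable $z'$.

Given $i\ne j$ and positive constants with $a_1a_2=a_3a_4$, set
\[
(U_1,U_2,U_3,U_4)=\Big(\frac{\psi_i}{a_1},\frac{\phi_i}{a_2},\frac{\psi_j}{a_3},\frac{\phi_j}{a_4}\Big),\qquad(\sg_1,\sg_2,\sg_3,\sg_4)=(1,1,-1,-1).
\]
With $\lc_m=\frac12\Delta+(-1)^m\partial_t$, we have $\lc_mU_m=0$ in the corresponding territory. We say that the minimizer is \emph{$\eps$-flat} in $Z_r(z_0)$ if, for some such choice and some unit vector $e$,
\begin{equation}\label{flat}
\begin{gathered}
\big(\sg_m(x-x_0)\cdot e-\eps r\big)_+\le U_m\le\big(\sg_m(x-x_0)\cdot e+\eps r\big)_+\quad\text{in }Z_r(z_0),\quad m=1,\dots,4,\\
M_k(z_0,r)\le\eps a_1a_2r^2\quad\text{for }k\ne i,j.
\end{gathered}
\end{equation}

\subsection{Blow-up and balance of pressures}

\begin{prop}\label{prop:blow}
Let $z_0\in\Gamma$ and $\pi_i(z_0)>0$. Then $\pi_j(z_0)\ge\pi_i(z_0)$ for some $j\ne i$. Moreover, for every $\eps>0$ the minimizer is $\eps$-flat in $Z_r(z_0)$ for some arbitrarily small $r$.
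\end{prop}

\begin{proof}
We pass to subsequences without saying so.

\emph{Step 1: rescaling.} Let $r_n\to0$ realize $\pi_i(z_0)$. Iterating \eqref{dich} $k$ times and using \eqref{growth}, we get
\[
M_i(r_n)\le\max\big\{C\theta^kr_n^2,\ C\max_{j\ne i}M_j(\theta^{-k}r_n)\big\}.
\]
Fix $k$ large and put $\varrho_n=\theta^{-k}r_n$. Then there is $j\ne i$ such that $\varrho_n^{-2}M_l(\varrho_n)\to\mu_l\in(0,\infty)$ for $l=i,j$. Define
\[
\psi_l^n(t,x)=\frac{\psi_l(t_0+\varrho_n^2t,x_0+\varrho_nx)}{\Psi_l(\varrho_n)},\qquad\phi_l^n(t,x)=\frac{\phi_l(t_0+\varrho_n^2t,x_0+\varrho_nx)}{\Phi_l(\varrho_n)},
\]
and let $A_l^n$, $\Omega_l^n$ be the rescaled sets.

On bounded time intervals these functions are at most $C(1+|x|^2+|t|)$. For $|x|\le c/\varrho_n$ this follows from \eqref{growth}. For larger $|x|$ it follows from boundedness, because $\Psi_l(\varrho_n),\Phi_l(\varrho_n)\ge c\varrho_n^2$. Locally bounded subcaloric functions are precompact in $L^1_{\mathrm{loc}}$, since the heat operator maps them to locally bounded measures. So the functions converge a.e.\ to limits $\psi_l^\infty$, $\phi_l^\infty$.

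Call $z$ \emph{interior for $l$} if some neighbourhood of $z$ lies in $\Omega_l^n$ for all large $n$. Near such a point the convergence is smooth. At any other point, \eqref{growth} passes to the limit:
\begin{equation}\label{limgrowth}
\|\psi_l^\infty\|_{L^\infty(Z_r(z))}\,\|\phi_l^\infty\|_{L^\infty(Z_r(z))}\le Cr^2\qquad\text{for all }r>0.
\end{equation}

\emph{Step 2: the past and the future.} Since $M_iM_j(\varrho_n)\ge c\varrho_n^4$, both products in \eqref{acf} are comparable to $\varrho_n^2$. By Lemma \ref{lem:acf}, $s^{-2}h_i^-h_j^-$ has a positive limit as $s\to0$. The corresponding quantity for $\psi_i^\infty,\psi_j^\infty$ is therefore a positive constant.

By \eqref{ode}, equality holds in Lemma \ref{lem:gauss} for a.e.\ $s$. So $\psi_i^\infty(-s,\cdot)$ and $\psi_j^\infty(-s,\cdot)$ are positive multiples of $(x\cdot e(s))_+$ and $(x\cdot e(s))_-$. Both multiples are nondecreasing in $s$, by \eqref{ode}, and their product is constant, so both are constant. The inequality in (P1) gives $(x\cdot e(s))_+\le(x\cdot e(s'))_++C$ for all $x$ and a.e.\ $s<s'$, so $e(s)$ is constant. The same argument applies to $\phi$. Up to positive constant factors,
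\[
\psi_i^\infty=(x\cdot e)_+,\ \ \psi_j^\infty=(x\cdot e)_-\ \text{ for }t<0,\qquad\phi_i^\infty=(x\cdot e')_+,\ \ \phi_j^\infty=(x\cdot e')_-\ \text{ for }t>0.
\]

Let $A_i^\infty=\{t<0,\,x\cdot e>0\}\cup\{t>0,\,x\cdot e'>0\}$, and let $A_j^\infty$ be its complement. By (P2) and disjointness, $\mathbf 1_{A_l^n}\to\mathbf 1_{A_l^\infty}$ a.e. Fatou's lemma for the bridges gives
\begin{equation}\label{usc}
\limsup_np^{A_l^n}\le p^{A_l^\infty}.
\end{equation}
For $k\ne i,j$ we have $\mathbf 1_{A_k^n}\to0$ a.e., so $M_k(2\varrho_n)=o(\varrho_n^2)$ by \eqref{mv} and \eqref{growth}.

Now hand a set $S\subset Z_1$, in the rescaled variables, to population $i$. Let $G_n$ and $L_n$ be the gain of $i$ and the loss of $j$, computed with the normalized functions. Lemma \ref{lem:exch} yields
\begin{equation}\label{limexch}
\mu_i\liminf G_n\le\mu_j\limsup L_n.
\end{equation}
Only bridges which meet $S$ contribute, and their weight is at most $Ce^{-c(|x|^2+|y|^2)}$. So dominated convergence applies to $G_n$ and $L_n$.

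\emph{Step 3: $e=e'$.} If $e'\ne\pm e$, choose $x$ with $x\cdot e'=0<x\cdot e$. The point $(0,x)$ is not interior for $i$, but the left-hand side of \eqref{limgrowth} there is at least $cr$. This is impossible.

If $e'=-e$, a path staying in $A_l^\infty$ must lie on a fixed hyperplane at time $0$. By \eqref{usc}, $p^{A_l^n}(s,\cdot\,;t,\cdot)\to0$ for $s<0<t$ and $l=i,j$. Choose $-1<s<0<t<1$ at which the functions converge a.e., and take $S=(s,t)\times B_1$. Then $L_n\to0$, while
\[
\liminf G_n\ge\iint\psi_i^\infty(s,x)\,p^S(s,x;t,y)\,\phi_i^\infty(t,y)\dd x\dd y>0.
\]
This contradicts \eqref{limexch}. So we may take $e=e'=e_d$, and $A_i^\infty=H_0:=\{x_d>0\}$ up to a null set.

\emph{Step 4: the full limit.} By \eqref{limgrowth}, the points $(0,x)$ with $x_d>0$ are interior for $i$. For a.e.\ $s<t<0$ we compare the identities
\[
\psi_i^n(t,y)=\int\psi_i^n(s,x)\,p^{A_i^n}(s,x;t,y)\dd x,\qquad(y_d)_+=\int(x_d)_+\,p^{H_0}(s,x;t,y)\dd x.
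\]
Together with \eqref{usc}, they force $p^{A_i^n}(s,\cdot\,;t,\cdot)\to p^{H_0}(s,\cdot\,;t,\cdot)$ locally in measure. Hence $\phi_i^\infty(s,x)=\int p^{H_0}(s,x;t,y)\phi_i^\infty(t,y)\dd y$. Let $t\uparrow0$ and use the continuity of $\phi_i^\infty$ at interior points. We find that $\phi_i^\infty$ is the same multiple of $(x_d)_+$ at all times. The other three functions are treated in the same way.

By \eqref{limgrowth}, every point with $x_d>0$ is now interior for $i$, and every point with $x_d<0$ is interior for $j$. Using \eqref{mv} near $\{x_d=0\}$, we see that the convergence is locally uniform. The normalization fixes the constants:
\begin{equation}\label{twoplane}
\psi_i^n,\phi_i^n\to(x_d)_+,\qquad\psi_j^n,\phi_j^n\to(x_d)_-.
\end{equation}
In particular $\mu_i=\lim r_n^{-2}M_i(r_n)=\pi_i(z_0)$.

\emph{Step 5: $\mu_i=\mu_j$.} Take $0\le\eta\in C_c^\infty(Z'_{1/2})$, $\eta\not\equiv0$. For small $\delta\in\R$ set $H_\delta=\{x_d>-\delta\eta(z')\}$ and
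\[
F(\delta)=\iint(x_d)_+\,(p^{H_\delta}-p^{H_0})(-1,x;1,y)\,(y_d)_+\dd x\dd y.
\]
For $\delta>0$ take $S=H_\delta\cap\{\eta>0,\,x_d<\frac12\}$. Almost every bridge either remains strictly on one side of $\partial H_\delta$ or crosses it. By Step 4 and a reflection, $G_n\to F(\delta)$ and $L_n\to-F(-\delta)$.

Run a Brownian motion backward from $(1,y)$ until it exits $H_\delta$ or reaches time $-1$, and let $z_\delta$ be the stopping point. Optional stopping for its last coordinate gives
\[
F(\delta)=\delta\int_{y_d>0}y_d\,\E_{(1,y)}[\eta(z'_\delta)]\dd y.
\]
Since $z_\delta$ converges almost surely as $\delta\to0$, the ratio $F(\delta)/\delta$ has the same positive limit from both sides. So \eqref{limexch} gives $\mu_i\le\mu_j$, and by symmetry $\mu_i=\mu_j$.

Thus $\pi_j(z_0)\ge\mu_j=\pi_i(z_0)$. Flatness in $Z_{\varrho_n}(z_0)$ for large $n$ follows from Step 4 and the bound on $M_k$, after changing one normalizing constant by a factor $1+o(1)$.
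\end{proof}

\subsection{Improvement of flatness}

The linearization of \eqref{fbp} at a plane is
\begin{equation}\label{lin}
\boxed{\lc_mv_m=0\ \text{ in }\{x_d>0\},\qquad v_1=v_2=v_3=v_4,\quad\sum_m\partial_dv_m=0\ \text{ on }\{x_d=0\}.}
\end{equation}
It can be solved explicitly in a slab.

\begin{lem}\label{lem:slab}
Let $\sigma>0$ and let $F_m(z')$ be smooth and compactly supported, with $|F_m|\le1$. Then \eqref{lin} has a smooth solution $(w_m)$ in $\{0\le x_d\le\sigma\}$ with $w_m(\cdot,\sigma)=F_m$ and $|w_m|\le1$.
\end{lem}

\begin{proof}
Take the Fourier transform in $z'$, with dual variables $(\omega,\xi')$, and put $k_m=(|\xi'|^2-2(-1)^m\mathrm i\omega)^{1/2}$. Define
\[
\hat w_m=\hat F_m\frac{\sinh k_mx_d}{\sinh k_m\sigma}+\hat h\,\frac{\sinh k_m(\sigma-x_d)}{\sinh k_m\sigma},\qquad\hat h\sum_mk_m\coth k_m\sigma=\sum_m\frac{k_m\hat F_m}{\sinh k_m\sigma}.
\]
Since $\operatorname{Re}k_m^2\ge0$, the partial fraction expansion of $\coth$ gives $\operatorname{Re}(k_m\coth k_m\sigma)\ge1/\sigma$. So these formulas define a smooth real solution which tends to zero at infinity. If $\max_m\sup w_m>1$, the strong maximum principle places the maximum on $\{x_d=0\}$, where all four functions attain it. Hopf's lemma then contradicts $\sum_m\partial_dw_m=0$. The same applies to $-w_m$.
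\end{proof}

\begin{prop}\label{prop:flat}
There are $\eps_0,\vartheta\in(0,1)$ and $C$ with the following property. If $z_0\in\Gamma$ and the minimizer is $\eps$-flat in $Z_r(z_0)$ with $\eps\le\eps_0$, then it is $\vartheta^{1/2}\eps$-flat in $Z_{\vartheta r}(z_0)$ for the same pair $i,j$. The vector $e$ and the numbers $\log a_m$ change by at most $C\eps$.
\end{prop}

\begin{proof}
Consider any sequence of such cylinders with $\eps\to0$. It suffices to prove the conclusion along a subsequence, with dimensional $\vartheta$ and $C$. Rescale to $z_0=0$, $r=1$, $e=e_d$, dividing the functions by $r$. By Theorem \ref{thm:reg}, the parts $\{x_d>\eps\}$ and $\{x_d<-\eps\}$ of $Z_1$ lie in $\Omega_i$ and $\Omega_j$. The functions
\[
v_m^\eps(z',s)=\sg_m\,\frac{U_m(z',\sg_ms)-s}\eps,\qquad s>\eps,
\]
are bounded by $1$ and satisfy $\lc_mv_m^\eps=0$. Along a subsequence they converge locally smoothly in $Z_1\cap\{x_d>0\}$ to functions $v_m$. For a function $w$ on $\{x_d\ge0\}$, write
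\[
[w]_m=\big(\sg_m(x_d+\eps w(z',|x_d|))\big)_+.
\]

Fix $\sigma\le\frac14$, and a cut-off $\zeta\in C_c^\infty(Z'_{7/8};[0,1])$ equal to $1$ on $Z'_{3/4}$. Let $(w_m)$ be given by Lemma \ref{lem:slab} with $F_m=\zeta v_m(\cdot,\sigma)$. We claim that, for $\eps$ small depending on $\sigma$,
\begin{equation}\label{trap}
U_m\text{ lies between }[w_m-C\sigma^2]_m\text{ and }[w_m+C\sigma^2]_m\text{ in }Z'_{1/2}\times[-\tfrac\sigma2,\tfrac\sigma2],
\end{equation}
where $C$ does not depend on $\sigma$.

\emph{Step 1: barriers.} Fix a smooth $\chi(z')\ge0$ which vanishes on $Z'_{1/2}$ and equals $3$ outside a compact subset of $Z'_{3/4}$. Put
\[
W_m=w_m-\chi-C_0(\sigma^2-x_d^2)-\sigma(2\sigma-x_d),
\]
with $C_0=C_0(\chi)$ so large that $\lc_mW_m\ge1$. The $W_m$ have a common trace $f\le1$ on $\{x_d=0\}$. For $z'\in\overline{Z'_{3/4}}$ they satisfy
\begin{equation}\label{W}
\sum_m\partial_dW_m(z',0)=4\sigma,\qquad W_m(z',\sigma)\le v_m(z',\sigma)-\sigma^2,\qquad W_m\le-2\ \text{ if }z'\in\partial Z'_{3/4}.
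\end{equation}
For $c\in[-2,0]$ let $\xi=x_d+\eps(f(z')+c)$, and set
\[
\Sigma_c^\pm=\{z'\in\overline{Z'_{3/4}},\ 0<\pm\xi\le\sigma\},\qquad Y_m=\sg_m\big(x_d+\eps(W_m(z',|\xi|)+c)\big).
\]
We use $Y_1,Y_2$ on $\Sigma_c^+$ and $Y_3,Y_4$ on $\Sigma_c^-$. For small $\eps$ they are nonnegative there and vanish on $\{\xi=0\}$. Moreover $\sg_m\lc_mY_m\ge\eps-O(\eps^2)>0$.

\emph{Step 2: sliding.} We have $\Sigma_{-2}^+\subset\Omega_i$. Let $c\le0$ be the largest value for which $\Sigma_c^+\subset\Omega_i$. By (P2), the functions of all populations other than $i$ vanish on $\Sigma_c^+$ and on $\{\xi=0,\ z'\in Z'_{3/4}\}$.

The inequality $\sg_m(U_m-Y_m)\ge0$ holds on the whole boundary of the region where $Y_m$ is used. On $\{\xi=0\}$ this follows from $U_1,U_2\ge0$ and $U_3=U_4=0$. On $\{|\xi|=\sigma\}$ it follows from \eqref{W} and $v_m^\eps\to v_m$. Over $\partial Z'_{3/4}$ it follows from \eqref{W} and \eqref{flat}. The forward and backward comparison principles give
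\begin{equation}\label{comp}
U_1\ge Y_1,\quad U_2\ge Y_2\quad\text{in }\Sigma_c^+,\qquad U_3\le Y_3,\quad U_4\le Y_4\quad\text{in }\Sigma_c^-.
\end{equation}

Suppose $c<0$. Then some point $z_*$ of $\{\xi=0,\ z'\in\overline{Z'_{3/4}}\}$ is not in $\Omega_i$, so $z_*\in\Gamma$. At this point $x_d\le\eps$, hence $\chi\le2$. Thus $z_*'$ lies in a fixed compact subset of $Z'_{3/4}$. With $q_m=\partial_dW_m(z_*',0)$, \eqref{comp} gives
\begin{align*}
\pi_i(z_*)&\ge a_1a_2|\nabla\xi(z_*)|^2(1+\eps q_1)(1+\eps q_2),\\
\pi_j(z_*)&\le a_3a_4|\nabla\xi(z_*)|^2(1-\eps q_3)(1-\eps q_4).
\end{align*}
Since $\sum_mq_m=4\sigma>0$, we get $\pi_j(z_*)<\pi_i(z_*)$ for small $\eps$.

For $k\ne i,j$, the functions $\psi_k$ and $\phi_k$ vanish in $Z_1$ outside $\{|x_d|\le\eps\}$. By \eqref{mv},
\begin{equation}\label{third}
M_k(0,\tfrac78)\le C\eps^2M_k(0,1)\le C\eps^3a_1a_2.
\end{equation}
They are subsolutions which vanish on $\{\xi=0\}$, a graph with $C^2$ norm at most $1$. The boundary Lipschitz estimate gives $\pi_k(z_*)\le C_\sigma\eps^3a_1a_2<\pi_i(z_*)$. So population $i$ has strictly the largest pressure at $z_*$, which contradicts Proposition \ref{prop:blow}. Hence $c=0$.

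On $Z'_{1/2}$ we have $W_m\ge w_m-C\sigma^2$, and $|\xi|=|x_d|+O(\eps)$. So \eqref{comp} gives $\sg_m(U_m-[w_m-C\sigma^2]_m)\ge0$ in the set considered in \eqref{trap}. Exchanging $i$ with $j$ and $x_d$ with $-x_d$ gives the other half of \eqref{trap}.

\emph{Step 3: the limit solves \eqref{lin}.} By \eqref{trap}, $|v_m-w_m|\le C\sigma^2$ in $Z'_{1/2}\times(0,\frac\sigma2]$. As $\sigma$ is arbitrary, the $v_m$ extend continuously to $Z'_{1/2}\times\{0\}$ with a common trace. It also follows that, for every $\delta>0$ and all small $\eps$,
\begin{equation}\label{trap2}
U_m\text{ lies between }[v_m-\delta]_m\text{ and }[v_m+\delta]_m\text{ in }Z_{1/4}.
\end{equation}
For $\varphi\in C_c^\infty(Z'_{1/2})$ let $I(s)=\sum_m\int v_m(z',s)\varphi\dd z'$, and define $I_\sigma$ in the same way from $w_m$. By the equations, $I''$ and $I_\sigma''$ are bounded independently of $\sigma$. Moreover $I_\sigma'(0)=0$. Hence $I(\sigma/2)-I(0)=O(\sigma^2)$, and $I'(0)=0$.

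The mollifications of the $v_m$ in $z'$ are therefore smooth solutions of \eqref{lin}. Lemma \ref{lem:sch} with $\alpha=\frac34$ gives, for small $\vartheta$,
\[
|v_m-v_m(0)-b'\cdot x'-b_mx_d|\le C\vartheta^{7/4}\quad\text{in }Z_\vartheta\cap\{x_d\ge0\},\qquad\sum_mb_m=0,
\]
where $x'=(x_1,\dots,x_{d-1})$ and $|b'|+|b_m|\le C$. Since $0\in\Gamma$, \eqref{trap2} forces $v_m(0)=0$.

Fix $\vartheta$ with $C\vartheta^{7/4}\le\frac14\vartheta^{3/2}$, and take $\delta=\frac14\vartheta^{3/2}$. Choose the new direction parallel to $(\eps b',1)$, and the new constants $a_m\exp(\eps\sg_mb_m)$. The relation $a_1a_2=a_3a_4$ is preserved because $\sum_mb_m=0$. The remaining errors in \eqref{trap2} are $O(\eps^2)$, so the first line of \eqref{flat} holds in $Z_\vartheta$ with flatness $\vartheta^{1/2}\eps$. The second line follows from \eqref{third}.
\end{proof}

\subsection{Smoothness of the interface}

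Let $\Omega_i(t)$ be the time slices of $\Omega_i$. The \emph{lateral boundary} of the territories is
\[
\Gamma_{\mathrm{lat}}=\{(t,x)\in D:\ x\in\partial\Omega_i(t)\text{ for some }i\}\subset\Gamma,
\]
with the topology of space-time. H\"older spaces refer to the parabolic distance $|x|+|t|^{1/2}$.

\begin{thm}\label{thm:fb}
Assume (A1) and (A2), and let $Q$ minimize \eqref{seg}.
\begin{enumerate}
\item[(i)] Near every point of $\rc$, after a rotation in space, $\Gamma$ is a $C^\infty$ graph $x_d=f(t,x_1,\dots,x_{d-1})$ which separates two territories $\Omega_i$ and $\Omega_j$. The functions $\phi_i,\psi_i,\phi_j,\psi_j$ are $C^\infty$ up to the graph from their own sides. On the graph they vanish and satisfy
\[
|\nabla\phi_i||\nabla\psi_i|=|\nabla\phi_j||\nabla\psi_j|>0.
\]
\item[(ii)] The set $\rc$ is open in $\Gamma$, and it is an open and dense subset of $\Gamma_{\mathrm{lat}}$. No $\rho^i$ has a continuous spatial Hessian in $D$.
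\item[(iii)] The total density $\bar\rho=\sum_i\rho^i$ has continuous derivatives $\partial_t\bar\rho$ and $\nabla^2\bar\rho$ in $D$, and $\rc=\{\bar\rho=0,\ \Delta\bar\rho>0\}$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Proof of (i).} Let $z_0\in\rc$. By Proposition \ref{prop:blow} the minimizer is $\eps$-flat in some $Z_r(z_0)$, with $\eps$ as small as we wish. It is then $4\eps$-flat in $Z_{r/2}(z)$ for every $z\in\Gamma\cap Z_{r/2}(z_0)$. Iterate Proposition \ref{prop:flat} at each such $z$. The directions and the constants converge geometrically, to limits $e(z)$ and $a_m(z)$ with $|e(z)-e|\le C\eps$. With these limits the minimizer is $C\eps(\varrho/r)^{1/2}$-flat in $Z_\varrho(z)$ for all $\varrho\le r/2$.

Near $z_0$, each segment parallel to $e$ therefore meets $\Gamma$ at most once. It meets it at least once, because it joins the disjoint open sets $\Omega_j$ and $\Omega_i$. So $\Gamma$ is a graph which separates $\Omega_j$ from $\Omega_i$. By the decay of flatness and interior estimates, the graph and the four functions are of class $C^{1+1/2}$. Their gradients on the graph have lengths $a_m(z)>0$, and $a_1(z)a_2(z)=a_3(z)a_4(z)$.

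For higher regularity we use a hodograph transform and difference quotients, as is done in \cite{KS} for a forward transmission problem. Take $z_0=0$ and normalize so that $\nabla U_m(0)=\sg_me_d$. For small $s\ge0$ define $X_m$ by $U_m(z',\sg_ms+X_m(z',s))=s$. The $X_m$ are of class $C^{1+1/2}$, have the common trace $f$, and satisfy $\nabla X_m(0)=0$. With $s$ as the last space variable, the chain rule gives
\begin{equation}\label{hodo}
\begin{aligned}
\lc_mX_m&=\frac12\,\partial_s\Big(\frac{|\nabla X_m|^2}{\sg_m+\partial_sX_m}\Big)&&\text{for }s>0,\\
\sum_m\partial_sX_m&=\partial_sX_3\,\partial_sX_4-\partial_sX_1\,\partial_sX_2&&\text{for }s=0.
\end{aligned}
\end{equation}
After a parabolic dilation, $\|\nabla X_m\|_{C^{1/2}}$ is as small as we wish. The right-hand sides of \eqref{hodo} are quadratic in $\nabla X$. So the difference between $X=(X_m)$ and a small translate of $X$ in $z'$ solves a homogeneous system covered by Lemma \ref{lem:sch}, with $\alpha=\frac12$.

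Applying that lemma to spatial difference quotients, we find that the tangential space derivatives of $X$ are in $C^{1+1/2}$. Applying it to $h^{-1/2}(X(t+h,\cdot)-X(t,\cdot))$, which is bounded, we find that second differences of $X$ in time are $O(h^{5/4})$. So $X$ is Lipschitz in time, and a further application gives $\partial_tX\in C^{1+1/2}$.

Suppose now that all derivatives in $z'$ of order at most $k\ge1$ are in $C^{1+1/2}$. Differentiate \eqref{hodo} $k$ times in $z'$ and take one more difference quotient. The result is a system as in Lemma \ref{lem:sch}, with the same smallness of the coefficients and with data bounded in $C^{1/2}$. So the derivatives of order $k+1$ are locally in $C^{1+1/2}$. Thus $f\in C^\infty$. Boundary regularity for the heat equation gives the smoothness of the $U_m$.

\emph{Proof of (ii).} By (i), $\rc$ is open in $\Gamma$ and contained in $\Gamma_{\mathrm{lat}}$. Let $x_0\in\partial\Omega_i(t_0)$, and take $x_1\in\Omega_i(t_0)$ close to $x_0$. Consider the ellipsoids
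\[
\{|x-x_1|^2+K(t-t_0)^2<\mu^2\},\qquad0<\mu\le|x_0-x_1|.
\]
Choose $K\ge1$ so large that their closures lie in $D$ and meet the line $\{x=x_1\}$ only inside $\Omega_i$. The largest ellipsoid contained in $\Omega_i$ touches $\Gamma$ at a point $z_*$ near $(t_0,x_0)$ with $x_*\ne x_1$. The spatial normal at $z_*$ is not zero, so Hopf's lemma applies to both $\psi_i$ and $\phi_i$. It gives $\pi_i(z_*)>0$, which proves the density.

Each $\Omega_i(t)$ is a nonempty proper subset of $\R^d$, so each $\partial\Omega_i$ contains regular points. At such a point, with $\nu$ the unit spatial normal, the limits from $\Omega_i$ are
\begin{equation}\label{hess}
\partial_t\rho^i=0,\qquad\nabla^2\rho^i=2|\nabla\phi_i||\nabla\psi_i|\,\nu\otimes\nu\ne0,
\end{equation}
while $\rho^i=0$ on the other side.

\emph{Proof of (iii).} By (i) and \eqref{hess}, $\partial_t\bar\rho$ and $\nabla^2\bar\rho$ are continuous across $\rc$, and $\Delta\bar\rho>0$ on $\rc$. They vanish a.e.\ on $\Gamma$, where $\bar\rho$ and $\nabla\bar\rho$ vanish. It remains to show that $\partial_t\rho^i$ and $\nabla^2\rho^i$ tend to zero as a point of $\Omega_i$ approaches $z_0\in\Gamma\setminus\rc$.

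For $z\in Z_r(z_0)$ and every $l$,
\[
h_l^-h_l^+(z,r^2)\le\iint_{|x|+|y|\le c/r}M_l\big(z_0,(2+|x|+|y|)r\big)^2\dd\gamma(x)\dd\gamma(y)+O(e^{-c'/r^2}).
\]
This is $o(r^4)$, by \eqref{growth}, $\pi_l(z_0)=0$ and dominated convergence. Given $\delta>0$, we can thus fix $r$ such that $\Theta(z,r^2)\le\delta^4$ for all $z\in Z_r(z_0)$. By monotonicity and \eqref{rec}, $M_i(z,\varrho)\le C\delta\varrho^2$ for $z\in Z_r(z_0)\setminus\Omega_i$ and $\varrho\le\delta r$. Now \eqref{inter} gives $|\partial_t\rho^i|+|\nabla^2\rho^i|\le C\delta$ in $\Omega_i$ near $z_0$.
\end{proof}

\section{Strong repulsion and convergence of the minimizers}\label{sec:conv}

To compare $J_n$ with \eqref{seg}, we must move the territories a positive distance apart at a small cost. This is possible because the agents never touch the boundary.

\begin{lem}\label{lem:paths}
For $Q^i$-a.e.\ path, $(t,\omega_t)\in\Omega_i$ for every $t\in(0,T)$.
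\end{lem}

\begin{proof}
Let $F\subset D\setminus\Omega_i$ be compact, and let $F_r=\bigcup_{z\in F}Z_r(z)$. Take a maximal disjoint family of cylinders $Z_{r/2}(z_k)$ centred in $F$. The cylinders $Z_r(z_k)$ cover $F$, so \eqref{hit} gives
\[
Q^i(\text{the path meets }F)\le C\sum_kr^dM_i(z_k,2r)\le C\int_{F_r}r^{-2}M_i(z,3r)\dd z.
\]
The integrand is bounded, by \eqref{growth}, and tends to zero on $F\setminus\rc$. The set $\rc$ is null by Theorem \ref{thm:fb}, and $|F_r\setminus F|\to0$. So the probability is zero. Finally, $D\setminus\Omega_i$ is a countable union of compact sets.
\end{proof}

\begin{thm}\label{thm:conv}
Assume (A1)--(A3), and for large $n$ let $Q_n$ minimize $J_n$ among admissible families. Then $J_n(Q_n)$ converges to the minimum in \eqref{seg}, and the interaction energy $J_n(Q_n)-J(Q_n)$ tends to zero. Every subsequence has a further subsequence along which the densities $\rho_n^i$ converge in $L^1(D)$ to those of a minimizer of \eqref{seg}.
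\end{thm}

\begin{proof}
\emph{Upper bound.} Let $Q$ minimize \eqref{seg}. By (P2), we can choose an arbitrarily small $\tau$ such that, for all $i$, $\phi_i(\tau,\cdot)=0$ a.e.\ outside $\Omega_i(\tau)$. Since $\psi_i>0$ in $\Omega_i$, Lemma \ref{lem:paths} gives, for a.e.\ $y$,
\begin{equation}\label{strict}
\phi_i(\tau,y)=\E_{(\tau,y)}\big[e^{-g^i(\omega_T)};\ (t,\omega_t)\in\Omega_i\text{ for all }t\in[\tau,T)\big].
\end{equation}
We delay the territories by $s>0$ and shrink them by $\delta>0$:
\[
A_i^{s,\delta}=\big((0,\tau+s]\times O_i\big)\cup\big\{(t,x):\ \tau+s<t<T,\ \operatorname{dist}((t-s,x),\Omega_i^c)>\delta\big\}.
\]
The time slices of these sets stay a fixed positive distance apart. So the measures $Q^{i,A_i^{s,\delta}}$ have no interaction energy for large $n$, and $\limsup_nJ_n(Q_n)\le\sum_i\ec_i(A_i^{s,\delta})$.

A path counted in \eqref{strict} keeps a positive distance from $\Omega_i^c$ during $[\tau,T-s]$. Let $\delta\to0$ and then $s\to0$. By the continuity of $g^i$, the functions $\phi_i^{A_i^{s,\delta}}(\tau+s,\cdot)$ are bounded below by functions which converge boundedly a.e.\ to $\phi_i(\tau,\cdot)$. Integrate against the Dirichlet heat kernel of $O_i$. We find that $\phi_i^{A_i^{s,\delta}}(0,\cdot)\ge\phi_i^{A_i^\tau}(0,\cdot)-o(1)$, uniformly on $K_i$. By Lemma \ref{lem:init},
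\[
\limsup_nJ_n(Q_n)\le J(Q)-N\log(1-e^{-c/\tau}).
\]
Letting $\tau\to0$ gives $\limsup_nJ_n(Q_n)\le J(Q)$.

\emph{Lower bound.} The entropies are bounded, so along a subsequence $Q_n$ converges to an admissible $Q_\infty$ in the sense of Lemma \ref{lem:comp}. Fix $i\ne j$ and let $\beta_n=\int V_n^{i,j}$. By (A3), $\beta_n^{-1}V_n^{i,j}*\rho_n^j\to\rho_\infty^j$ in $L^1(D)$. Hence
\[
\int_D\min(\rho_\infty^i,1)\,\rho_\infty^j=\lim_n\frac1{\beta_n}\int_D\min(\rho_n^i,1)\,(V_n^{i,j}*\rho_n^j)\le\lim_n\frac C{\beta_n}=0.
\]
So $Q_\infty$ is a competitor in \eqref{seg}, and
\[
J(Q)\le J(Q_\infty)\le\liminf_nJ(Q_n)\le\limsup_nJ_n(Q_n)\le J(Q).
\]
All the statements follow.
\end{proof}

\appendix
\section{A Gaussian inequality and a Schauder estimate}

The first lemma is the inequality of Beckner, Kenig and Pipher which underlies the parabolic monotonicity formula; see \cite{CK} and \cite[Chapter 12]{CS}. We recall the argument because we need the case of equality. For $f\in H^1(\gamma)\setminus\{0\}$ let $\lambda(f)=\int|\nabla f|^2\dd\gamma\big/\int f^2\dd\gamma$.

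\begin{lem}\label{lem:gauss}
If $f_1,f_2\in H^1(\gamma)\setminus\{0\}$ are nonnegative and $f_1f_2=0$ a.e., then $\lambda(f_1)+\lambda(f_2)\ge2$. If equality holds, then $f_1$ and $f_2$ are multiples of $(x\cdot e)_+$ and $(x\cdot e)_-$ for some unit vector $e$, and $\lambda(f_1)=\lambda(f_2)=1$.
\end{lem}

\begin{proof}
Let $E(a)$ be the first Dirichlet eigenvalue of $-\partial_x^2+x\partial_x$ on $(a,\infty)$, so that $E(0)=1$. Choose $a$ with $\gamma(f_1>0)=\gamma(x_1>a)$. Ehrhard's rearrangement inequality \cite{E} gives $\lambda(f_1)\ge E(a)$ and $\lambda(f_2)\ge E(-a)$.

The number $E(a)$ is also the first Dirichlet eigenvalue of $-\partial_x^2+\frac14(x+a)^2-\frac12$ on $(0,\infty)$. This potential is jointly convex in $(x,a)$, so $E$ is convex \cite{BL}. The function $E$ is also analytic, positive and nonconstant on $\R$, hence strictly convex. This proves the inequality, and shows that equality forces $a=0$ and $\lambda(f_1)=\lambda(f_2)=1$. In that case the combination $f_1-cf_2$ with zero mean is extremal in the Gaussian Poincar\'e inequality, so it is linear.
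\end{proof}

In the second lemma $Z_r^+=Z_r\cap\{x_d>0\}$.

\begin{lem}\label{lem:sch}
For $\alpha\in(0,1)$ there are $\delta,C>0$, depending only on $d$ and $\alpha$, with the following property. Let $v_1,\dots,v_4\in C^{1+\alpha}(\overline{Z_1^+})$ have a common trace on $\{x_d=0\}$ and satisfy
\[
\lc_mv_m=\Div(\mathsf A_m\nabla v_m+F_m)\ \text{ in }Z_1^+,\qquad\sum_m(1+c_m)\partial_dv_m=b\ \text{ on }\{x_d=0\},
\]
where $\|\mathsf A_m\|_{C^\alpha}+\|c_m\|_{C^\alpha}\le\delta$. Then
\[
\|v\|_{C^{1+\alpha}(Z_{1/2}^+)}\le C\mathcal N,\qquad\mathcal N:=\|v\|_\infty+\|F\|_{C^\alpha}+\|b\|_{C^\alpha}.
\]
\end{lem}

\begin{proof}
We use the classical estimate for the Dirichlet problem \cite[Chapter IV]{L}. If $\lc_mv=\Div F$ in a half cylinder, the $C^{1+\alpha}$ norm of $v$ in a smaller one is controlled by $\|v\|_\infty$, $\|F\|_{C^\alpha}$ and the $C^{1+\alpha}$ norm of the trace.

Assume first that $\mathsf A_m=0$ and $c_m=0$. Let $h$ be the common trace, multiplied by a cut-off supported in $Z_1'$ and equal to $1$ on $Z'_{7/8}$. Let $E_m$ be its extension by the multiplier $e^{-k_mx_d}$, with $k_m$ the principal root in Lemma \ref{lem:slab}. Then $\lc_mE_m=0$ and $|E_m|\le\|h\|_\infty$. The Dirichlet estimate for $v_m-E_m$ and the boundary condition give
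\[
\|\Lambda h\|_{C^\alpha(Z'_{3/4})}\le C\mathcal N,
\]
where $\Lambda$ is the Fourier multiplier with symbol
\[
\sum_mk_m=4\operatorname{Re}\big(|\xi'|^2+2\mathrm i\omega\big)^{1/2}.
\]
Away from the origin this symbol is smooth and positive, and it is parabolically homogeneous of degree one.

Let $\mathcal P$ be the multiplier whose symbol is the reciprocal, cut off near the origin. Then $h-\mathcal P\Lambda h$ is a mollification of $h$. By a parabolic Littlewood--Paley decomposition, $\mathcal P$ maps $C^\alpha$ into $C^{1+\alpha}$. Away from the origin its kernel is smooth and rapidly decreasing, together with its derivatives. Split $\Lambda h$ with a cut-off supported in $Z'_{3/4}$ and equal to $1$ near $\overline{Z'_{5/8}}$, and use $\|\Lambda h\|_{H^{-1}}\le C\|h\|_\infty$ for the outer part. We obtain $\|h\|_{C^{1+\alpha}(Z'_{5/8})}\le C\mathcal N$. The Dirichlet estimate for $v_m$ concludes this case.

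In general, move the terms with $\mathsf A_m$ and $c_m$ into $F_m$ and $b$. This gives
\[
\|v\|_{C^{1+\alpha}(Z_{1/2}^+)}\le C\delta\|v\|_{C^{1+\alpha}(Z_1^+)}+C\mathcal N.
\]
The rescaled inequality holds in every smaller half cylinder, and its classical analogue holds in interior cylinders. For small $\delta$ the first term on the right is absorbed by passing to the usual norms weighted by the distance to $\partial Z_1$.
\end{proof}

\medskip
\noindent\emph{Note on Proposition 2.2.} Its assertion about $J_n$ is proved only for $n$ large, namely when $\ell_n$ is smaller than the distances between the sets $O_i$, and it should be read with this restriction. Theorem \ref{thm:conv} uses no other case.

\end{document}
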